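\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Asymptotic Optimality of\\ Random Partial Sphere Coverings in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much of the unit sphere in $\R^d$ can be covered by $N$ caps of normalized area $1/N$? Hoehner and Kur proved that the optimal proportion tends to $1-e^{-1}$ as $d,N\to\infty$, provided that the caps come in antipodal pairs and $\ln N=o(\sqrt d)$. We prove their theorem in less than a page. Besides \v{S}id\'ak's lemma, which they also use, the proof needs only Chebyshev's inequality and a pointwise comparison of two densities on the line. The height of the caps is never estimated. In an appendix, two further arguments remove both the antipodality assumption and the restriction $\ln N=o(\sqrt d)$.
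\end{abstract}

\section{Introduction and Main Results}

This note concerns the following problem.

\begin{question}\label{Q}
How large can the union of $N$ caps on $\Sp$ be, if every cap has normalized area $1/N$?
\end{question}

The Euclidean version goes back to Erd\H{o}s, Few and Rogers \cite{EFR}. Caps with independent uniform centers cover on average a proportion tending to $1-e^{-1}$ as $N\to\infty$. Aubrun and Szarek \cite{AS} and Hoehner and Kur \cite{HK21} asked whether a careful placement does better in high dimensions. For $3\le N\le d+1$, Jin, Li, Tan and Wang \cite{JLTW} recently showed that it is best to place the centers at the vertices of a centered regular simplex.

Let $d\ge4$ and $N\ge3$. Write $\sigma_{d-1}$ for the uniform probability measure on $\Sp$, and let
\[
C(x)=\{u\in\Sp:\ \langle u,x\rangle\ge\alpha\},\qquad x\in\Sp,
\]
where the height $\alpha=\alpha_{d,N}\in(0,1)$ is determined by $\sigma_{d-1}(C(x))=1/N$. For even $N$, the best proportion attainable with antipodal pairs is
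\[
V_N(d):=\max_{x_1,\dots,x_{N/2}\in\Sp}\sigma_{d-1}\Bigg(\bigcup_{i=1}^{N/2}\big[C(x_i)\cup C(-x_i)\big]\Bigg).
\]
Our main purpose is to give a short proof of the following theorem.

\begin{theorem}[Hoehner and Kur \cite{HK}]\label{T:main}
If $N=N(d)$ is even, $N(d)\to\infty$ and $\ln N(d)=o(\sqrt d)$, then
\[
\lim_{d\to\infty}V_N(d)=1-e^{-1}.
\]
\end{theorem}

The proof is in Section~\ref{S:proof}. It adapts easily to caps of unequal sizes, and this allows us to remove antipodality and the growth restriction, two problems left open in \cite{HK}.

\begin{theorem}\label{T:general}
For every integer sequence $N=N(d)\to\infty$,
\[
\lim_{d\to\infty}\ \max_{x_1,\dots,x_N\in\Sp}\sigma_{d-1}\Bigg(\bigcup_{i=1}^{N}C(x_i)\Bigg)=1-e^{-1}.
\]
\end{theorem}

Theorem~\ref{T:general} is proved in the appendix. Nothing there is needed for Theorem~\ref{T:main}.

The plan of passing to Gaussian space and applying \v{S}id\'ak's lemma is due to Hoehner and Kur. It is also well known that a coordinate of a uniform point of $\sqrt d\,\Sp$ is nearly Gaussian. See Diaconis and Freedman \cite{DF} for the history, and Sodin \cite[Lemma~1]{Sodin} for the range $o(d^{1/4})$ that matters here. Jones and McPartlon \cite{JM} used this fact to transfer covering bounds from Gaussian space to caps of measure $e^{-o(\sqrt d)}$. We prove the one-sided form that we need from scratch.

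\subsection{Notation and Definitions}

We write $\gamma_d$ for the standard Gaussian measure on $\R^d$, and $\phi$ and $\Phi$ for the standard normal density and distribution function. Recall that $\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$. Throughout, $Y$ has law $\gamma_d$ and $U=Y/\|Y\|$. Thus $U$ is uniform on $\Sp$, and its first coordinate $U_1$ has density proportional to $(1-s^2)_+^{(d-3)/2}$. Unless stated otherwise, asymptotic notation refers to $d\to\infty$.

\begin{lemma}[\v{S}id\'ak \cite{Sidak}, Khatri \cite{Khatri}]\label{L:Sidak}
For $x_1,\dots,x_m\in\Sp$ and $t>0$,
\[
\Pr\big(|\langle Y,x_i\rangle|\le t\text{ for all }i\big)\ge\big(1-2\Phi(-t)\big)^m.
\]
\end{lemma}

We recall the standard proof. For a convex set $K\subset\R^d$ and $x\in\Sp$, the section function
\begin{equation}\label{E:section}
k(s)=\gamma_{d-1}\big(\{y\in x^\perp:\ y+sx\in K\}\big)
\end{equation}
is log-concave, by Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Prekopa}. If $K=-K$, then $k$ is even and hence nonincreasing in $|s|$. Its Gaussian average over $[-t,t]$ is therefore at least its Gaussian average over $\R$. This says that $\gamma_d(K\cap\{|\langle\cdot,x\rangle|\le t\})\ge(1-2\Phi(-t))\gamma_d(K)$, and the lemma follows by induction.

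\subsection{Proof Outline}

For any radius $r>0$,
\begin{equation}\label{E:key}
\|Y\|>r\quad\text{and}\quad\max_i|\langle Y,x_i\rangle|\le r\alpha
\qquad\Longrightarrow\qquad
\max_i|\langle U,x_i\rangle|<\alpha.
\end{equation}
The conclusion says that $U$ is uncovered. So we want $r$ small enough that $\|Y\|>r$ is likely, and large enough that $\Phi(-r\alpha)$ is hardly more than the measure of a cap. A radius slightly below $\sqrt d$ does both.

\begin{lemma}\label{L:radius}
Let $1\le L=L(d)=o(\sqrt d)$. There is a radius $r=r(d)\le\sqrt d$, with $r/\sqrt d\to1$, such that $\Pr(\|Y\|\le r)\to0$ and, uniformly in $a\ge0$,
\[
\Phi(-ra)\le(1+o(1))\Pr(U_1\ge a)+e^{-2L}.
\]
\end{lemma}

\section{Discussion}

\paragraph{On the Simplification:}
In \cite{HK}, the cone over each cap is trimmed and compared with a halfspace. The errors are added over the caps, so each must be $o(1/N)$. To achieve this, the rescaled height $\alpha\sqrt d$ and the Gaussian quantile of order $1/N$ are both expanded to precision $o((\ln N)^{-1/2})$. These expansions make up most of that proof. They use Stirling's formula, integration by parts, a Taylor inversion and the Lambert $W$ function. The trimming then uses Mills' ratio and Gaussian concentration.

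Two observations make these steps unnecessary. First, the exceptional event $\{\|Y\|\le r\}$ in \eqref{E:key} is the same for all caps. It is paid for once, so a bound of $o(1)$ is enough. Second, an inequality between densities compares the tails at all heights simultaneously. We may therefore substitute the unknown height $\alpha$, using nothing about it except its definition.

\paragraph{On the Two Hypotheses:}
Antipodality is needed only for Lemma~\ref{L:Sidak}. In the appendix we show that a product bound also holds for arbitrary halfspaces, once each is moved slightly outward. The condition $\ln N=o(\sqrt d)$ is needed only for Lemma~\ref{L:radius}. To avoid it, we apply the same argument on a random small subsphere, chosen so that the relevant caps are large relative to it.

\section{Proof of Theorem \ref{T:main}}\label{S:proof}

For the lower bound, choose the centers independently and uniformly, as in \cite{HK21,HK}. Each antipodal pair contains a given point with probability $2/N$. The expected covered proportion is thus $1-(1-2/N)^{N/2}\ge1-e^{-1}$, and so $V_N(d)\ge1-e^{-1}$.

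For the upper bound, take $r$ from Lemma~\ref{L:radius} with $L=\ln N$. Since $\Pr(U_1\ge\alpha)=1/N$,
\[
\Phi(-r\alpha)\le\frac{1+o(1)}{N}+\frac1{N^2}=\frac{1+o(1)}{N}.
\]
Applying \eqref{E:key} and Lemma~\ref{L:Sidak} to an optimal configuration $x_1,\dots,x_{N/2}$, we get
\begin{align*}
1-V_N(d)&\ge\Pr\Big(\max_i|\langle Y,x_i\rangle|\le r\alpha\Big)-\Pr(\|Y\|\le r)\\
&\ge\Big(1-\frac{2+o(1)}{N}\Big)^{N/2}-o(1)=e^{-1}-o(1).
\end{align*}
This proves the theorem. \qed

\subsection{Proof of Lemma \ref{L:radius}}

Since $L=o(\sqrt d)$, we can choose $\eps=\eps(d)>0$ with $\eps\sqrt d\to\infty$ and $\eps L\to0$. Put $r^2=(1-\eps)d$. The variable $\|Y\|^2$ has mean $d$ and variance $2d$, so Chebyshev's inequality gives
\[
\Pr(\|Y\|\le r)\le\frac{2}{\eps^2d}\to0.
\]

The density of $rU_1$ is $c\,g(s)$, where $g(s)=(1-s^2/r^2)_+^{(d-3)/2}$ and $c$ is a normalizing constant. For large $d$ we have $r^2\le d-3$, so $g(s)\le e^{-s^2/2}$ for all $s$, which forces $c\ge(2\pi)^{-1/2}$. For $s^2\le4L$, the estimate $\ln(1-x)=-x+O(x^2)$ gives
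\[
\ln g(s)=-\frac{s^2}{2}+O\Big(\eps L+\frac{L^2}{d}\Big)=-\frac{s^2}{2}+o(1).
\]
Hence $\phi\le(1+o(1))\,c\,g$ uniformly on $[0,2\sqrt L]$. Integrating $\phi$ over $[ra,\infty)$, we obtain
\[
\Phi(-ra)\le(1+o(1))\Pr(rU_1\ge ra)+\Phi(-2\sqrt L),
\]
and the last term is at most $e^{-2L}$. \qed

\appendix
\section{Appendix}

\subsection{A One-Sided Form of \v{S}id\'ak's Lemma}

The next lemma draws on two earlier ideas. Szarek and Werner \cite{SW} replaced the symmetry in \v{S}id\'ak's lemma by a condition on barycenters. Mulgund \cite{M1} used truncated Gaussians, tilted to have mean zero, in his proof of the weak simplex conjecture. For halfspaces at a common distance from the origin, the sharp bound is also due to him \cite{M2}. We need unequal distances, and give a direct proof.

\begin{lemma}\label{L:onesided}
Let $h=\phi/\Phi$. For $x_1,\dots,x_m\in\Sp$ and $\tau_1,\dots,\tau_m\ge0$, the set
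\[
K=\{y\in\R^d:\ \langle y,x_i\rangle\le\tau_i+h(\tau_i)\text{ for all }i\}
\]
satisfies $\gamma_d(K)\ge\prod_{i=1}^m\Phi(\tau_i)$.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Let $b=\int_Ky\,d\gamma_d(y)$. Then $\langle b,x_i\rangle\le0$ for some $i$. Otherwise $b\ne0$, and every line parallel to $b$ meets $K$ in a half-line pointing in the direction $-b$. Since $\int_{-\infty}^ts\phi(s)\,ds<0$ for every real $t$, Fubini's theorem would give $\|b\|^2=\int_K\langle y,b\rangle\,d\gamma_d(y)<0$.

Fix such an $i$, and write $x=x_i$, $\tau=\tau_i$, $\mu=h(\tau)$ and $I=(-\infty,\tau+\mu]$. Let $K'$ be the intersection of the other $m-1$ halfspaces, and let $k$ be its section function \eqref{E:section} in the direction $x$. It suffices to prove that
\[
\gamma_d(K')\le M:=\gamma_d(K)/\Phi(\tau).
\]
Note that $M>0$, because $K$ contains a neighborhood of the origin. Let $\nu$ be the normal law with mean $\mu$ and variance $1$, and let $q(s)=k(s)\phi(s)/\phi(s-\mu)$. The function $q$ is log-concave, and
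\begin{gather*}
\nu(I)=\Phi(\tau),\qquad \int_Is\,d\nu=\mu\Phi(\tau)-\phi(\tau)=0,\\
\int_\R q\,d\nu=\gamma_d(K'),\qquad\int_Iq\,d\nu=\gamma_d(K),\qquad\int_Is\,q(s)\,d\nu=\langle b,x\rangle.
\end{gather*}
Thus $M$ is the $\nu$-average of $q$ over $I$, and it is enough to show that $q\le M$ to the right of $I$.

Suppose instead that the interval $\{q>M\}$ contains a point to the right of $I$. Its left endpoint $s_1$ is finite, since $q$ cannot exceed its average throughout $I$. Then $(s-s_1)(q(s)-M)\ge0$ on $I$, whereas
\[
\int_I(s-s_1)(q(s)-M)\,d\nu=\langle b,x\rangle\le0.
\]
So $q=M$ almost everywhere on $I$. But a log-concave function that equals $M>0$ at two points is at most $M$ to the right of both, a contradiction.
\end{proof}

With this lemma in place of Lemma~\ref{L:Sidak}, the argument of Section~\ref{S:proof} gives the following.

\begin{lemma}\label{L:unequal}
Let $T=T(d)\to\infty$ with $T^2=o(\sqrt d)$. There is a positive sequence $\eta=\eta(d)\to0$ such that every finite family of caps $D_i=\{u\in\Sp:\langle u,v_i\rangle\ge a_i\}$, with $v_i\in\Sp$ and $T/2\le a_i\sqrt d\le2T$, satisfies
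\[
1-\sigma_{d-1}\Big(\bigcup_iD_i\Big)\ge\exp\Big(-(1+\eta)\sum_i\sigma_{d-1}(D_i)\Big)-\eta.
\]
\end{lemma}

\begin{proof}
Take $r$ from Lemma~\ref{L:radius} with $L=2T^2$, and put $t_i=ra_i$ and $\tau_i=t_i-t_i^{-2}$. For large $d$ we have $T/3\le t_i\le2T$ and $h(\tau_i)\le2\phi(\tau_i)\le t_i^{-2}$, so $\tau_i+h(\tau_i)\le t_i$. As in \eqref{E:key}, the point $U$ is uncovered if $\|Y\|>r$ and $\langle Y,v_i\rangle\le t_i$ for all $i$. By Lemma~\ref{L:onesided},
\[
1-\sigma_{d-1}\Big(\bigcup_iD_i\Big)\ge\prod_i\Phi(\tau_i)-\Pr(\|Y\|\le r).
\]
Since $\Phi(-t)\sim\phi(t)/t$ as $t\to\infty$, we have $-\ln\Phi(\tau_i)=(1+o(1))\Phi(-t_i)$ and $e^{-2L}=e^{-4T^2}=o(\Phi(-t_i))$. Lemma~\ref{L:radius} therefore yields $-\ln\Phi(\tau_i)\le(1+o(1))\sigma_{d-1}(D_i)$. All these estimates are uniform over $t_i\in[T/3,2T]$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{T:general}}

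Independent uniform centers cover $1-(1-1/N)^N\ge1-e^{-1}$ on average, which gives the lower bound. For the upper bound, fix $x_1,\dots,x_N\in\Sp$, and put $n=d-1$ and $\beta=\sqrt{1-\alpha^2}$. The variable $\sqrt n\,U_1=Y_1\sqrt n/\|Y\|$ converges in law to a standard normal variable, and $\Pr(U_1\ge\alpha)=1/N\to0$. Hence $\alpha\sqrt n\to\infty$. For large $d$, define $T$ and $\theta\in(0,\pi/2)$ by
\[
T=(\alpha\sqrt n)^{1/4},\qquad\sin\theta=\frac{T\beta}{\alpha\sqrt n}=\frac{\beta}{T^3}.
\]
Then $T\to\infty$, $T^2=o(\sqrt n)$ and $\theta=o(\beta)$.

Let $Z=U\cos\theta+W'\sin\theta$, where, given $U$, the vector $W'$ is uniform on the unit sphere of $U^\perp$. Then $(U,Z)$ is a uniformly random pair of unit vectors at angle $\theta$, so its law is symmetric. Hence also $U=Z\cos\theta+W\sin\theta$, where, given $Z$, the vector $W$ is uniform on the unit sphere of $Z^\perp\cong\R^n$. Put $z_i=\langle Z,x_i\rangle$, and let $v_i$ be the normalized projection of $x_i$ onto $Z^\perp$, which is defined almost surely. Then
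\begin{equation}\label{E:trace}
U\in C(x_i)\iff\langle W,v_i\rangle\ge a_i:=\frac{\alpha-z_i\cos\theta}{\sin\theta\,\sqrt{1-z_i^2}}.
\end{equation}
Call $i$ \emph{good} if $T/2\le a_i\sqrt n\le2T$, and \emph{bad} otherwise. This is determined by $Z$. We claim that
\begin{equation}\label{E:bad}
\delta:=\Pr\big(i\text{ is bad}\mid U\in C(x_i)\big)\to0.
\end{equation}
By rotation invariance, $\delta$ does not depend on $x_i$.

To prove \eqref{E:bad}, we work conditionally on $U\in C(x_i)$. Set $\Delta=\langle U,x_i\rangle-\alpha$ and $\xi=\langle W',x_i\rangle$. The density $p$ of $\Delta$ on $[0,1-\alpha]$ is proportional to $(1-(\alpha+s)^2)^{(d-3)/2}$, so $-p'\ge(d-3)\alpha\beta^{-2}p$. Multiplying by $s$ and integrating by parts gives the first of the bounds
\[
\E\Delta\le\frac{\beta^2}{(d-3)\alpha},\qquad\E\xi^2=\frac{\E[1-\langle U,x_i\rangle^2]}{n}\le\frac{\beta^2}{n}.
\]
Since $z_i=(\alpha+\Delta)\cos\theta+\xi\sin\theta$, the numerator of $a_i$ equals $\alpha\sin^2\theta-\Delta\cos^2\theta-\xi\sin\theta\cos\theta$. Therefore
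\[
\E\left|\frac{\alpha-z_i\cos\theta}{\alpha\sin^2\theta}-1\right|
\le\frac{\E\Delta}{\alpha\sin^2\theta}+\frac{\E|\xi|}{\alpha\sin\theta}
\le\frac{n}{(d-3)T^2}+\frac1T\to0.
\]
In the denominator, $\sqrt{1-z_i^2}$ is the distance from $Z$ to the line $\R x_i$. The squared distance from $U$ to this line lies in $[\beta^2-2\Delta,\beta^2]$. As $\E\Delta=o(\beta^2)$ and $\|Z-U\|\le\theta=o(\beta)$, we get $\sqrt{1-z_i^2}/\beta\to1$ in probability. So the ratio of $a_i$ to $\alpha\sin\theta/\beta=T/\sqrt n$ tends to $1$ in probability, which proves \eqref{E:bad}.

We now drop the conditioning. By \eqref{E:bad}, the probability that $U$ lies in a cap with a bad index is at most $N\cdot\delta/N=\delta$. Given $Z$, apply Lemma~\ref{L:unequal} in $Z^\perp$ to the caps \eqref{E:trace} with good indices. Their total measure is at most
\[
S:=\sum_{i=1}^N\Pr\big(U\in C(x_i)\mid Z\big),
\]
and $\E S=1$. By Jensen's inequality,
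\[
1-\sigma_{d-1}\Bigg(\bigcup_{i=1}^NC(x_i)\Bigg)\ge\E e^{-(1+\eta)S}-\eta-\delta\ge e^{-1-\eta}-\eta-\delta.
\]
The right side does not depend on the centers and tends to $e^{-1}$. \qed

\end{document}
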